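# On the Exact Complexity of Asynchronous TeamLTL with the Boolean Negation over Sets of Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of asynchronous TeamLTL with the Boolean negation under the semantics as stated by Krebs et al. and by Kontinen and Sandström, in which teams are sets of traces and a temporal operator sends each trace to a single suffix. Kontinen and Sandström gave third-order arithmetic as an upper bound for model checking and satisfiability. We show that model checking and countable satisfiability are equivalent to second-order arithmetic. Satisfiability is equivalent to second-order arithmetic when the set of propositions is finite, and to third-order arithmetic when it is countably infinite. The lower bounds hold for formulas with one proposition and the temporal operators X and F only. They rely on the identification of equal suffixes, and we do not claim them for the multiset or lax semantics. We also show that the logic is incomparable in expressive power with its synchronous counterpart.

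## 1 Introduction

Linear temporal logic (LTL) has been a standard specification language since the work of Pnueli [11]. Its formulas describe one execution of a system at a time. Many security requirements instead relate several executions, and such requirements are called hyperproperties [3]. The best-known logic for them is HyperLTL, which adds trace quantifiers to LTL [2].

Team semantics gives another route to hyperproperties, by evaluating a formula on a whole set of traces. Krebs et al. [9] defined a synchronous version, in which all traces advance by the same amount, and an asynchronous version, in which each trace advances on its own. We write $\mathrm{TeamLTL}^s(\sim)$ and $\mathrm{TeamLTL}^a(\sim)$ for their extensions by the Boolean negation.

Lück [10] proved that model checking and satisfiability of $\mathrm{TeamLTL}^s(\sim)$ are equivalent to third-order arithmetic, and Virtema et al. [16] studied weaker synchronous logics. Kontinen and Sandström [6] extended Lück's classification to first-order team logic and second-order logic. For $\mathrm{TeamLTL}^a(\sim)$ their complexity theorem [6, Theorem 7] gives upper bounds only. They also asked how the two temporal logics compare in expressive power. More recently, Regaud and Zimmermann [12] showed that model checking asynchronous HyperLTL, a different logic based on trajectories, is equivalent to second-order arithmetic.

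The choice of asynchronous semantics matters here. We use the definition as it is written in [6, 9]: a team is a set, so two traces become one when they are advanced to the same suffix. Kontinen, Sandström and Virtema [7, 8] later formulated the asynchronous semantics with multisets. They also introduced a lax semantics, in which a trace may be sent to several suffixes at once, and found decidable fragments. We make no claims about those two semantics.

In this article we replace the bounds of [6] for $\mathrm{TeamLTL}^a(\sim)$ by an exact classification. Below, $\mathbf{\Delta}^2_0$ and $\mathbf{\Delta}^3_0$ denote truth in second- and third-order arithmetic, and AP is the set of propositions over which the traces are formed.

| Problem | Upper bound in [6] | Exact complexity (Theorem 6) |
|---|---|---|
| Model checking | $\mathbf{\Delta}^3_0$ | $\mathbf{\Delta}^2_0$ |
| Countable satisfiability | $\mathbf{\Delta}^2_0$ | $\mathbf{\Delta}^2_0$ |
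| Satisfiability, AP finite | $\mathbf{\Delta}^3_0$ | $\mathbf{\Delta}^2_0$ |
| Satisfiability, AP countably infinite | $\mathbf{\Delta}^3_0$ | $\mathbf{\Delta}^3_0$ |

Thus two of the upper bounds drop by a full order of arithmetic, and all four problems receive matching lower bounds. To our knowledge, none of them was known to be undecidable.

In Section 3 we decompose teams into classes of traces with common suffixes and derive the upper bounds. In Section 4 we answer the question of [6] by showing that the two logics are incomparable. In Section 5 we interpret arithmetic in the asynchronous logic. The main idea is that the operator F can compare the sizes of two sets, by advancing one of them until it covers the other. Section 6 contains the classification.

## 2 Preliminaries

Throughout, $\mathrm{AP}=\{p_0,p_1,\dots\}$ is a fixed non-empty set of propositions, finite or countably infinite, and $p:=p_0$. A *letter* is an arbitrary subset of AP. We write $0$ for the letter $\emptyset$ and $1$ for the letter $\{p\}$. A *trace* is an infinite sequence $t=t(0)t(1)\cdots$ of letters, and a *team* is a set of traces.

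Let $\sigma t:=t(1)t(2)\cdots$. For a team $T$ and $f\colon T\to\mathbb N$, put
$$T[f]:=\{\sigma^{f(t)}t\mid t\in T\}.$$
A number $k$ also denotes the constant function with value $k$. We write $f'<f$ if $f'(t)<f(t)$ for all $t\in T$.

**Definition 1 ([6, 9]).** The formulas of $\mathrm{TeamLTL}^a(\sim)$ are built from literals $q,\neg q$ ($q\in\mathrm{AP}$) with $\wedge,\vee,\sim,\mathsf X,\mathsf U$. Their semantics is as follows.

- $T\models q$ iff $q\in t(0)$ for all $t\in T$, and $T\models\neg q$ iff $q\notin t(0)$ for all $t\in T$.
- $T\models\psi\wedge\chi$ iff $T\models\psi$ and $T\models\chi$.
- $T\models\psi\vee\chi$ iff $T=T_1\cup T_2$ for some $T_1\models\psi$ and $T_2\models\chi$.
- $T\models{\sim}\psi$ iff $T\not\models\psi$.
- $T\models\mathsf X\psi$ iff $T[1]\models\psi$.
- $T\models\psi\,\mathsf U\,\chi$ iff there is $f\colon T\to\mathbb N$ such that $T[f]\models\chi$ and $T[f']\models\psi$ for all $f'<f$.

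In $\mathrm{TeamLTL}^s(\sim)$, whose satisfaction relation we denote by $\models^s$, the functions $f,f'$ are replaced by natural numbers.

As in [6], we put $\top:=p\vee\neg p$, $\mathsf F\psi:=\top\,\mathsf U\,\psi$ and $\mathsf G\psi:={\sim}\mathsf F{\sim}\psi$, and release is the $\sim$-dual of until. Hence $T\models\mathsf F\psi$ iff $T[f]\models\psi$ for some $f$.

A formula $\alpha$ is *flat* if a team satisfies it exactly when all its singleton subteams do. Formulas built from literals with $\wedge,\vee,\mathsf X,\mathsf F,\mathsf G$ are flat and have their classical meaning on singletons. For flat $\alpha$ let $T_\alpha:=\{t\in T\mid\{t\}\models\alpha\}$. Then
$$T\models\alpha\vee\psi\iff V\models\psi\text{ for some }V\text{ with }T\setminus T_\alpha\subseteq V\subseteq T.\tag{1}$$
We use a variant of the subteam quantifier of [10]:
$$\mathsf{some}(\psi):=\top\vee({\sim}(p\wedge\neg p)\wedge\psi).$$
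It says that some non-empty subteam satisfies $\psi$. For flat $\alpha$, the formula $\mathsf{some}(\alpha)$ says that $T_\alpha\neq\emptyset$, and ${\sim}\mathsf{some}(\alpha)$ is again flat.

A trace is *live* if $p$ is true infinitely often and false infinitely often on it. Put
$$\mathsf{one}:={\sim}\mathsf F({\sim}p\wedge{\sim}\neg p).$$
A similar formula is used in [7] to show that the multiset semantics detects multiplicities.

**Lemma 1.** *A team $T$ of live traces satisfies $\mathsf{one}$ iff $|T|\le1$.*

*Proof.* If $T$ has two traces, advance one to a position where $p$ holds and the other to a position where it fails. The resulting team satisfies ${\sim}p\wedge{\sim}\neg p$. If $|T|\le1$, then every $T[f]$ has at most one element and so satisfies $p$ or $\neg p$. ∎

**Example 1.** Let $t=(01)^\omega$ and $T=\{0t,1t\}$. Then $T[1]=\{t\}$, so $T\models\mathsf X\,\mathsf{one}$. The first-order translation of this formula in [6] is false for $T$, because it represents the two occurrences of $t$ by different elements, which can be advanced separately. So the translation of [6, Theorem 1] does not preserve the semantics of Definition 1. Likewise, $\mathsf{one}$ distinguishes the teams $\{01^\omega\}$ and $\{01^\omega,001^\omega\}$, which are stutter-equivalent in the sense of [6]. For these reasons we use neither the translation nor the stutter-invariance theorem of [6], and we prove all upper bounds directly.

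We write $\Delta^2_0$ and $\Delta^3_0$ for the formulas of second- and third-order arithmetic, and $\mathbf\Delta^2_0$ and $\mathbf\Delta^3_0$ for the sets of their sentences that are true in the standard model $\mathcal N$. As in [6, 10], a trace $t$ is coded by the relation $\{(j,k)\mid p_k\in t(j)\}$, and a team $T$ by the set $\mathcal A_T$ of the codes of its traces.

## 3 Embedding Asynchronous TeamLTL into Second-Order Arithmetic

The clauses for $\vee$ and $\mathsf U$ quantify over third-order objects when the team is uncountable. In this section we show that such quantifiers can be avoided if only countably many letters occur in the team.

### 3.1 Tail Classes

Traces $t,u$ are *tail-equivalent*, written $t\approx u$, if $\sigma^it=\sigma^ju$ for some $i,j$. The equivalence classes are called *tail classes*. A family $(T_i)_{i\in I}$ of possibly empty teams is *separated* if no tail class meets both $T_i$ and $T_{i'}$ for $i\ne i'$. A separated family stays separated when each $T_i$ is replaced by a subteam or by a team $T_i[f_i]$.

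We treat unions of separated families by the composition method of Feferman and Vaught [4] and Shelah [14]. Let $\Theta$ be a finite non-empty set and $N\ge1$. For $a\colon I\to\Theta$ and $b\colon J\to\Theta$, write $a\equiv_Nb$ if
$$\min(N,|a^{-1}(\gamma)|)=\min(N,|b^{-1}(\gamma)|)\quad\text{for all }\gamma\in\Theta.$$
This relation is preserved when $N$ is decreased, and when $a$ and $b$ are composed with the same map on $\Theta$.

**Lemma 2.** *Let $a\colon I\to\mathcal P(\Theta)$ and $b\colon J\to\mathcal P(\Theta)$ satisfy $a\equiv_{N|\Theta|}b$. For every choice of elements $a'(i)\in a(i)$ there is a choice of elements $b'(j)\in b(j)$ with $a'\equiv_Nb'$.*

*Proof.* See the Appendix. ∎

**Theorem 1.** *For every $\mathrm{TeamLTL}^a(\sim)$-formula $\varphi$ there are a finite set $\Theta_\varphi$, a map $\tau_\varphi$ from teams to $\Theta_\varphi$, and a number $N_\varphi\ge1$ with the following property. If $(T_i)_{i\in I}$ and $(S_j)_{j\in J}$ are separated families and*
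$$(\tau_\varphi(T_i))_{i\in I}\equiv_{N_\varphi}(\tau_\varphi(S_j))_{j\in J},$$
*then $\bigcup_iT_i\models\varphi$ iff $\bigcup_jS_j\models\varphi$.*

*Proof.* We use induction on $\varphi$. Write $T=\bigcup_iT_i$ and $S=\bigcup_jS_j$. By symmetry, it suffices in each case to prove one implication.

*Literals.* Let $\tau_\varphi(V)$ be the truth value of $\varphi$ in $V$, and let $N_\varphi=1$. A union satisfies $\varphi$ iff the value "false" does not occur in the family.

*The cases $\sim$, $\wedge$ and $\mathsf X$.* For ${\sim}\psi$ use the data of $\psi$. For $\psi\wedge\chi$ use the map $(\tau_\psi,\tau_\chi)$ and the number $\max(N_\psi,N_\chi)$. For $\mathsf X\psi$ use the map $V\mapsto\tau_\psi(V[1])$ and the number $N_\psi$.

*The case $\varphi=\psi\vee\chi$.* Put $N'=\max(N_\psi,N_\chi)$, $N_\varphi=N'|\Theta_\psi\times\Theta_\chi|$ and
$$\tau_\varphi(V)=\{(\tau_\psi(V^1),\tau_\chi(V^2))\mid V^1\cup V^2=V\}.$$
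Suppose $T=T^1\cup T^2$ with $T^1\models\psi$ and $T^2\models\chi$. By Lemma 2 there are splits $S_j=S_j^1\cup S_j^2$ such that
$$\big(\tau_\psi(T^1\cap T_i),\tau_\chi(T^2\cap T_i)\big)_{i}\equiv_{N'}\big(\tau_\psi(S^1_j),\tau_\chi(S^2_j)\big)_{j}.$$
The induction hypothesis gives $\bigcup_jS^1_j\models\psi$ and $\bigcup_jS^2_j\models\chi$. Hence $S\models\varphi$.

*The case $\varphi=\psi\,\mathsf U\,\chi$.* Let $\Gamma=\Theta_\chi\times\mathcal P(\Theta_\psi)$. For $f\colon V\to\mathbb N$ define
$$\kappa(V,f)=\big(\tau_\chi(V[f]),\ \{\tau_\psi(V[f'])\mid f'<f\}\big)\in\Gamma.$$
Put $\tau_\varphi(V)=\{\kappa(V,f)\mid f\colon V\to\mathbb N\}$, $N'=\max(N_\chi,N_\psi|\Theta_\psi|)$ and $N_\varphi=N'|\Gamma|$.

Suppose that $f$ witnesses $T\models\varphi$, and let $f_i$ be its restriction to $T_i$. By Lemma 2 there are $g_j\colon S_j\to\mathbb N$ with
$$(\kappa(T_i,f_i))_i\equiv_{N'}(\kappa(S_j,g_j))_j.$$
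The $S_j$ are disjoint, so $g=\bigcup_jg_j$ is a function. Comparing first components and using the induction hypothesis, we get $S[g]\models\chi$.

Now let $g'<g$, with restrictions $g'_j$. Each $\tau_\psi(S_j[g'_j])$ belongs to the second component of $\kappa(S_j,g_j)$. Apply Lemma 2 to the second components, this time from $S$ to $T$. It gives functions $f'_i<f_i$ with
$$(\tau_\psi(T_i[f'_i]))_i\equiv_{N_\psi}(\tau_\psi(S_j[g'_j]))_j.$$
Their union $f'$ satisfies $f'<f$, so $T[f']\models\psi$. By the induction hypothesis $S[g']\models\psi$. Thus $g$ witnesses $S\models\varphi$. ∎

For a set $C$ of tail classes, let $T|C:=T\cap\bigcup C$.

**Corollary 1.** *Let $B_\varphi=N_\varphi|\Theta_\varphi|$. For every team $T$ there is a set $C$ of at most $B_\varphi$ tail classes such that, for every set $C'\supseteq C$ of tail classes,*
$$T\models\varphi\iff T|C'\models\varphi.$$
*If $T$ is non-empty, then so is $T|C$.*

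*Proof.* Let $I$ be the set of tail classes that meet $T$. For each $\gamma\in\Theta_\varphi$, put into $C$ exactly $N_\varphi$ classes $c\in I$ with $\tau_\varphi(T\cap c)=\gamma$, or all of them if there are fewer. Apply Theorem 1 to $(T\cap c)_{c\in I}$ and $(T\cap c)_{c\in I\cap C'}$. ∎

We say that $T$ has a *countable alphabet* if only countably many letters occur in its traces. In that case every tail class $c$ meets $T$ in a countable set. Indeed, if $u\in T\cap c$, then every element of $T\cap c$ consists of a finite word over these letters followed by a suffix of $u$. So by Corollary 1, *every non-empty model of $\varphi$ with a countable alphabet contains a non-empty countable model of $\varphi$.*

### 3.2 The Translation

A relation $R\subseteq\mathbb N^3$ codes a sequence of traces $R_0,R_1,\dots$, where $p_k\in R_i(j)$ iff $R(i,j,k)$. For $I\subseteq\mathbb N$ and $h\colon\mathbb N\to\mathbb N$, let
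$$\mathrm{team}(R,I,h):=\{\sigma^{h(i)}R_i\mid i\in I\}.$$
Different indices may name the same trace.

**Theorem 2.** *From a $\mathrm{TeamLTL}^a(\sim)$-formula $\varphi$ one can compute the following in logarithmic space.*

1. *A $\Delta^2_0$-formula $\mathrm{Tr}(\varphi)(R,I,h)$ expressing that $\mathrm{team}(R,I,h)\models\varphi$.*
2. *A formula $\theta_\varphi(\mathfrak a)$ without third-order quantifiers such that $T\models\varphi$ iff $\mathcal N\models\theta_\varphi(\mathcal A_T)$, for every team $T$ with a countable alphabet.*
3. *A $\Delta^3_0$-formula for which the same equivalence holds for all teams.*

*Proof.* (1) Call $f\colon\mathbb N\to\mathbb N$ *coherent* if $f(i)=f(j)$ whenever $i,j\in I$ and $\sigma^{h(i)}R_i=\sigma^{h(j)}R_j$. This is a first-order condition $\mathrm{coh}(f)$ with parameters $R,I,h$. The coherent functions induce exactly the functions from $\mathrm{team}(R,I,h)$ to $\mathbb N$. Advancing the team by the function induced by $f$ gives $\mathrm{team}(R,I,h+f)$. Suppressing $R$, define
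$$\begin{aligned}
\mathrm{Tr}(p_k)(I,h)&:=\forall i\in I\ R(i,h(i),k),\\
\mathrm{Tr}(\neg p_k)(I,h)&:=\forall i\in I\ \neg R(i,h(i),k),\\
\mathrm{Tr}(\psi\vee\chi)(I,h)&:=\exists I_1\exists I_2\,\big(I=I_1\cup I_2\wedge\mathrm{Tr}(\psi)(I_1,h)\wedge\mathrm{Tr}(\chi)(I_2,h)\big),\\
\mathrm{Tr}(\mathsf X\psi)(I,h)&:=\mathrm{Tr}(\psi)(I,h+1),\\
\mathrm{Tr}(\psi\,\mathsf U\,\chi)(I,h)&:=\exists f\,\Big(\mathrm{coh}(f)\wedge\mathrm{Tr}(\chi)(I,h+f)\wedge{}\\
&\qquad\forall f'\big((\mathrm{coh}(f')\wedge\forall i\in I\ f'(i)<f(i))\to\mathrm{Tr}(\psi)(I,h+f')\big)\Big).
\end{aligned}$$
The connectives $\wedge$ and $\sim$ become conjunction and negation. An argument such as $h+f$ abbreviates a new quantified variable together with its definition. Correctness follows by induction. Each subformula is translated once, inside a context of a fixed shape, so logarithmic space suffices.

(2) Tail-equivalence of coded traces is a first-order condition. For ternary $Q,Q'$ and binary $S$, let $\mathrm{Enum}$ be the formula
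$$\forall S\,\Big((\exists i\in I\ S=R_i)\leftrightarrow\big(\mathfrak a(S)\wedge\exists n\,(S\approx Q_n\vee S\approx Q'_n)\big)\Big).$$
With $\mathfrak a=\mathcal A_T$, it says that $\mathrm{team}(R,I,0)=T|C'$, where $C'$ is the set of tail classes of the traces $Q_n$ and $Q'_n$. Put
$$\theta_\varphi(\mathfrak a):=\exists Q\,\forall Q'\,\forall R\,\forall I\,\big(\mathrm{Enum}\to\mathrm{Tr}(\varphi)(R,I,0)\big).$$
Let $C$ be given by Corollary 1. If $T\models\varphi$, then any $Q$ that lists a representative of every class in $C$ is a witness for $\theta_\varphi$.

Conversely, let $Q$ be a witness, and choose $Q'$ to list a representative of every class in $C$. The resulting set $C'$ is countable and contains $C$. Since $T$ has a countable alphabet, $T|C'$ is countable, so some $R,I$ satisfy $\mathrm{Enum}$. Hence $T|C'\models\varphi$, and therefore $T\models\varphi$.

(3) See the Appendix. ∎

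## 4 Asynchronous Versus Synchronous Semantics

Kontinen and Sandström [6] compared the synchronous formula $\mathsf Fp$ with $\mathsf X$-free asynchronous formulas. In the other direction, asynchronous $\mathsf Fp$ is not expressible in synchronous TeamLTL with the Boolean disjunction [16]. We now separate the full logics.

**Theorem 3.** *The logics $\mathrm{TeamLTL}^a(\sim)$ and $\mathrm{TeamLTL}^s(\sim)$ of Definition 1 are incomparable.*

1. *No asynchronous formula agrees with synchronous $\mathsf Fp$ on all non-empty finite teams.*
2. *No synchronous formula agrees with asynchronous $\mathsf F\,\mathsf{one}$ on all teams of two traces.*

*Proof.* (1) Let $\varphi$ be an asynchronous formula, $B=B_\varphi$ and $M=1+2+\dots+(B+1)$. Partition the residues modulo $M$ into sets $A_1,\dots,A_{B+1}$ with $|A_i|=i$. Let $t_i$ have the letter $0$ at the positions with residue in $A_i$, and the letter $1$ elsewhere. The letter $0$ has density $i/M$ in $t_i$, so these traces lie in different tail classes.

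The team $T=\{t_1,\dots,t_{B+1}\}$ does not satisfy $\mathsf Fp$ synchronously, whereas every proper subteam does. By Corollary 1, however, $\varphi$ has the same truth value in $T$ as in some non-empty proper subteam.

(2) On teams of bounded size, the synchronous logic reduces to classical LTL (compare the treatment of $k$-coherent formulas in [16]). For a synchronous formula $\varphi$ and $J\subseteq\{1,2\}$, define an LTL formula $\varphi_J$ over pairs of traces. A literal becomes the conjunction of its copies for the components in $J$, and
$$(\psi\vee\chi)_J:=\bigvee_{J_1\cup J_2=J}(\psi_{J_1}\wedge\chi_{J_2}).$$
The translation commutes with $\wedge,\mathsf X,\mathsf U$ and turns $\sim$ into negation. By induction, $\{t_j\mid j\in J\}\models^s\varphi$ iff $(t_1,t_2)\models\varphi_J$, also when $t_1=t_2$. LTL-definable languages are accepted by Büchi automata [15]. So some Büchi automaton accepts exactly the pairs of traces in $\{0,1\}^\omega$ with $\{t_1,t_2\}\models^s\varphi$.

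Let $a=(1,0)$, $b=(0,1)$ and $z=(0,0)$. The *profile* of a finite word records between which states it has a run, and between which states it has a run through an accepting state. Profiles form a finite monoid, so for some $m\ge1$ the words $z^m,z^{2m},\dots$ all have the same profile. Consequently, acceptance of
$$a\,z^{k_0m}\,b\,z^{k_1m}\,a\,z^{k_2m}\,b\,z^{k_3m}\cdots$$
does not depend on the positive integers $k_0,k_1,\dots$.

The components $t_1,t_2$ of this word are distinct and live. By Lemma 1, $\{t_1,t_2\}\models\mathsf F\,\mathsf{one}$ iff $t_1\approx t_2$. If all $k_i=1$, then $t_2=0^{m+1}t_1$, so $t_1\approx t_2$. If $k_i=i+1$, then the distances between consecutive $1$s are the numbers $(4i+3)m+2$ in $t_1$ and the numbers $(4i+5)m+2$ in $t_2$. No distance occurs in both, so $t_1\not\approx t_2$. Hence $\varphi$ disagrees with $\mathsf F\,\mathsf{one}$ on one of these two teams. ∎

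## 5 Interpreting Arithmetic in Asynchronous TeamLTL

Let $\mathcal L_0$ be the fragment of $\mathrm{TeamLTL}^a(\sim)$ in which $p$ is the only proposition, $\mathsf X$ and $\mathsf F$ are the only temporal operators, and $\mathsf F$ is nested at most three times. Recall that $\mathsf G$ abbreviates ${\sim}\mathsf F{\sim}$. We first simulate an auxiliary monadic logic in $\mathcal L_0$, and then interpret arithmetic in that logic.

### 5.1 Monadic Logic with Covering

For a trace $x$, let $\mathrm{ray}(x):=\{\sigma^kx\mid k\in\mathbb N\}$. We write $x\preceq y$ if $y\in\mathrm{ray}(x)$.

**Definition 2.** A *frame* is a non-empty set $D$ of live traces such that $D$ is closed under $\sigma$ and $p$ never holds at two consecutive positions of a trace in $D$. The logic $\mathrm{MSO}(\mathrm{Cov})$ has quantifiers over the elements and the subsets of a frame. Its atoms are $x=y$, $\sigma x=y$, $x\in Y$ and $\mathrm{Cov}(Y,x)$, where
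$$\mathrm{Cov}(Y,x)\iff\mathrm{ray}(x)\subseteq Y[g]\text{ for some }g\colon Y\to\mathbb N.$$

The relation $x\preceq y$ is definable without Cov: every set that contains $x$ and is closed under $\sigma$ contains $y$. Hence the condition $Z=\mathrm{ray}(x)$ is also definable without Cov.

**Theorem 4.** *From an $\mathrm{MSO}(\mathrm{Cov})$-sentence $\xi$ one can compute in logarithmic space a formula $\varphi_\xi\in\mathcal L_0$ and words $c_1,\dots,c_m\in\{0,1\}^*$ such that:*

1. *if some team satisfies $\varphi_\xi$, then $\xi$ holds in some frame;*
2. *if $\xi$ holds in a frame $D$, then $\{c_id\mid1\le i\le m,\ d\in D\}\models\varphi_\xi$.*

Following Lück [10], we reserve a part of the team for each variable and use $\vee$ to quantify over its subsets. The atomic formulas need a different treatment from his, since no synchronous $\mathsf F$ is available. The main difficulty is that an asynchronous $\mathsf F$ may advance any trace. In the translation of Cov we must therefore check afterwards that infinitely many reference traces have stayed in place.

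*Proof.* **Preparing the sentence.** Replace each atom $\mathrm{Cov}(Y,x)$ by
$$\exists Z\,\exists Z'\,\big(Z=\mathrm{ray}(x)\wedge Z'=\mathrm{ray}(x)\wedge\mathrm{Cov}(Y,x)\big),\tag{2}$$
and call $Z,Z'$ the *auxiliary variables* of that occurrence. We may assume that $\xi$ uses only $\neg,\wedge,\exists$, that the two variables in each atom are different, and that no variable is quantified twice. Let its variables be $v_1,\dots,v_m$, where $m\ge2$.

**Tokens.** Put $L=m+5$. For $1\le i\le m$ let
$$c_i:=111\,0^i\,1\,0^{m+1-i},$$
a word of length $L$, and let $c_i^-$ be $c_i$ without its first symbol. The *pattern* of a trace is the sequence of truth values of $p$ on it. For $w\in\{0,1\}^+$, let $[w]$ be the flat formula stating that the pattern begins with $w$. It is a conjunction of formulas $\mathsf X^np$ and $\mathsf X^n\neg p$.

A *token of colour $i$* is a live trace whose pattern consists of $c_i$ followed by a sequence without the factor $11$. A *piece* is a suffix of a token, possibly the token itself. The *point* of a piece $u$ is $\pi(u):=\sigma^Lu$. Note that $\pi(\sigma^nu)=\sigma^n\pi(u)$.

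In the pattern of a token, the factor $11$ starts only at positions $0$ and $1$. Therefore, if $t$ is a token of colour $j$, then
$$\begin{aligned}\{\sigma^nt\}\models[c_i]&\iff n=0\text{ and }i=j,\\ \{\sigma^nt\}\models[c_i^-]&\iff n=1\text{ and }i=j.\end{aligned}\tag{3}$$
For a team $W$ of pieces, let $W_i:=W_{[c_i]}$ be the set of its tokens of colour $i$. The set $\pi(W_i)$ will represent the value of $v_i$.

**Comparing points.** Put $\mathsf{same}:=\mathsf X^L\mathsf{one}$. By Lemma 1, a team $W$ of pieces satisfies $\mathsf{same}$ iff $|\pi(W)|\le1$.

Let $\alpha,\beta$ be flat formulas that no piece satisfies together. Suppose that a formula $\rho$ *detects* a relation $\lhd$ between pieces, in the sense that for every team $V$ of pieces
$$V\models\mathsf{some}(\rho)\iff t\lhd u\text{ for some }t\in V_\alpha,\ u\in V_\beta.$$
Define
$$\mathsf{all}(\alpha,\rho):={\sim}\big(\alpha\vee(\mathsf{some}(\alpha)\wedge{\sim}\mathsf{some}(\rho))\big).$$
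Every $V$ with $W\setminus W_\alpha\subseteq V\subseteq W$ has $V_\beta=W_\beta$. So by (1), $\mathsf{all}(\alpha,\rho)$ fails in $W$ iff some non-empty subset of $W_\alpha$ has no element related to an element of $W_\beta$. In other words, $\mathsf{all}(\alpha,\rho)$ says that for every $t\in W_\alpha$ there is $u\in W_\beta$ with $t\lhd u$.

We use two instances of this construction. For $\alpha,\beta$ as above and $i\neq j$, put
$$\begin{aligned}
\mathsf{sub}(\alpha,\beta)&:=\mathsf{all}\big(\alpha,\ \mathsf{some}(\alpha)\wedge\mathsf{some}(\beta)\wedge\mathsf{same}\big),\\
\mathsf{next}_{ij}&:=\mathsf{all}\big([c_i],\ ([c_i]\vee[c_j])\wedge\mathsf F(\mathsf{some}([c_i^-])\wedge\mathsf{some}([c_j])\wedge\mathsf{same})\big).
\end{aligned}$$
In the first line, the second argument detects the relation $\pi(t)=\pi(u)$. In the second line, with $\beta=[c_j]$, it detects the relation $\sigma\pi(t)=\pi(u)$. Indeed, a subteam satisfying it consists of tokens. By (3), the witness for $\mathsf F$ advances some token $t$ of colour $i$ by exactly one step and leaves some token $u$ of colour $j$ in place. Then $\mathsf{same}$ gives $\sigma\pi(t)=\pi(u)$. Conversely, any such pair $\{t,u\}$ satisfies the formula.

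Thus, for all teams $W$ of pieces,
$$\begin{aligned}W\models\mathsf{sub}(\alpha,\beta)&\iff\pi(W_\alpha)\subseteq\pi(W_\beta),\\ W\models\mathsf{next}_{ij}&\iff\sigma(\pi(W_i))\subseteq\pi(W_j).\end{aligned}\tag{4}$$
We abbreviate $\mathsf{sub}([c_i],[c_j])$ by $\mathsf{sub}_{ij}$.

**Describing frames.** Let $\mathsf{frame}$ be the conjunction of
$$\mathsf{GF}p\wedge\mathsf{GF}\neg p\wedge\Big(\bigvee_i[c_i]\Big)\wedge\mathsf X^L\mathsf G(\neg p\vee\mathsf X\neg p)\wedge\mathsf{some}(\top)$$
and
$$\bigwedge_i{\sim}\mathsf{some}([c_i]\wedge\mathsf{same}\wedge{\sim}\mathsf{one})\ \wedge\ \bigwedge_{i\ne j}\mathsf{sub}_{ij}\ \wedge\ \mathsf{next}_{12}.$$
The first line says that the team is a non-empty set of tokens. The second says that $\pi$ is injective on each colour, that all colours have the same set of points, and that this set is closed under $\sigma$. Hence $T\models\mathsf{frame}$ iff $T$ consists of tokens and $\pi$ maps every $T_i$ bijectively onto one and the same frame $D$. We then say that $T$ *presents* $D$. Every frame $D$ is presented by $\{c_id\mid 1\le i\le m,\ d\in D\}$.

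**The translation.** Define
$$\begin{aligned}
(v_i=v_j)^*&:=\mathsf{sub}_{ij},&(v_i\in v_j)^*&:=\mathsf{sub}_{ij},&(\sigma v_i=v_j)^*&:=\mathsf{next}_{ij},\\
(\neg\zeta)^*&:={\sim}\zeta^*,&(\zeta_1\wedge\zeta_2)^*&:=\zeta_1^*\wedge\zeta_2^*.
\end{aligned}$$
For a set variable $v_i$, let $(\exists v_i\,\zeta)^*:=[c_i]\vee\zeta^*$. For an element variable $v_i$, let
$$(\exists v_i\,\zeta)^*:=[c_i]\vee\big(\mathsf{some}([c_i])\wedge{\sim}\mathsf{some}([c_i]\wedge{\sim}\mathsf{one})\wedge\zeta^*\big).$$
For an occurrence of $\mathrm{Cov}(v_i,v_j)$ with auxiliary variables $v_k,v_l$, put $\mathsf{ref}:=[c_j]\vee[c_k]\vee[c_l]$ and
$$\begin{aligned}
\mathsf{check}&:=\mathsf{some}([c_j])\wedge\mathsf{sub}_{jk}\wedge\mathsf{sub}_{kl}\wedge\mathsf{next}_{lk}\wedge\mathsf{sub}([c_k],{\sim}\mathsf{some}(\mathsf{ref})),\\
\mathrm{Cov}(v_i,v_j)^*&:=\mathsf{some}\big(([c_i]\vee\mathsf{ref})\wedge\mathsf F\,\mathsf{check}\big).
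\end{aligned}$$
Finally, let $\varphi_\xi:=\mathsf{frame}\wedge\xi^*$.

The nesting depth of $\mathsf F$ is one in the $\mathsf{sub}$-formulas, two in $\mathsf{next}_{ij}$ and $\mathsf{frame}$, and three in the translation of Cov. So $\varphi_\xi\in\mathcal L_0$. Each atom and quantifier is replaced by an expression of polynomial length that depends only on $m$ and at most four indices. The construction can therefore be carried out in logarithmic space.

**Correctness for Cov.** Let $T$ present $D$. Suppose that $W\subseteq T$ satisfies
$$\pi(W_i)=Y,\qquad\pi(W_j)=\{x\},\qquad\pi(W_k)=\pi(W_l)=\mathrm{ray}(x).$$
We claim that $W\models\mathrm{Cov}(v_i,v_j)^*$ iff $\mathrm{Cov}(Y,x)$.

Assume first that $\mathrm{ray}(x)\subseteq Y[g]$. Let $V=W_i\cup W_j\cup W_k\cup W_l$. Put $f(t)=g(\pi(t))$ for $t\in W_i$, and $f(t)=0$ for the other $t\in V$. By (3), the traces of $V[f]$ that satisfy $\mathsf{ref}$ are exactly those in $W_j\cup W_k\cup W_l$. The points of the remaining traces form the set $Y[g]$. By (4), $V[f]\models\mathsf{check}$.

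Conversely, let $V\subseteq W$ satisfy $[c_i]\vee\mathsf{ref}$, and let $V'=V[f]$ satisfy $\mathsf{check}$. By (3),
$$V'_n=\{t\in V_n\mid f(t)=0\}\subseteq W_n\qquad(n=j,k,l).$$
The first conjunct of $\mathsf{check}$ therefore gives $\pi(V'_j)=\{x\}$. The next three give
$$x\in\pi(V'_k)\subseteq\pi(V'_l)\quad\text{and}\quad\sigma(\pi(V'_l))\subseteq\pi(V'_k).$$
By induction along the ray, both $\pi(V'_k)$ and $\pi(V'_l)$ contain $\mathrm{ray}(x)$. Since $\pi$ is injective on each colour of $T$, we get $V'_n=W_n$ for $n=j,k,l$. So $f$ has moved no token of these three colours.

It follows that every trace of $V'$ not satisfying $\mathsf{ref}$ has the form $\sigma^{f(t)}t$ with $t\in V_i$. Put $g(\pi(t)):=f(t)$ for $t\in V_i$, which is well defined by injectivity, and let $g$ vanish on the rest of $Y$. The last conjunct of $\mathsf{check}$ now yields $\mathrm{ray}(x)\subseteq Y[g]$. This proves the claim.

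**Correctness in general.** Let $T$ present $D$, and let $\zeta$ be a subformula of $\xi$, where the conjunction inside (2) is treated as a single step above its first two conjuncts. Let $W\subseteq T$ be such that

- $\pi(W_i)=D$ for every variable $v_i$ quantified in $\zeta$, and
- $\pi(W_i)$ is a singleton for every free element variable $v_i$ of $\zeta$.

We show by induction that $W\models\zeta^*$ iff $\zeta$ holds in $D$ when each free $v_i$ has the value given by $\pi(W_i)$.

For atoms other than Cov this is (4), and the Boolean cases are immediate. For the conjunction in (2), the induction hypothesis applies to the first two conjuncts. If one of them fails, both sides are false. If both hold, the claim above applies.

For $\exists v_i$, equation (1) shows that the disjunction replaces $W_i$ by an arbitrary subset and leaves the other colours unchanged. Since $\pi(W_i)=D$, the new value ranges over all subsets of $D$. For an element variable, the two extra conjuncts restrict it to the singletons. The hypotheses on $W$ are preserved because $v_i$ is not quantified again.

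Taking $\zeta=\xi$ and $W=T$, we obtain $T\models\xi^*$ iff $D\models\xi$. Both assertions of the theorem follow. ∎

### 5.2 From Covering to Arithmetic

Cardinality comparisons are known to make weak monadic logic over $(\mathbb N,<)$ undecidable [5], and even to define addition and multiplication [1]. Covering provides enough of such a comparison for our purposes.

Call a trace $u$ *aperiodic* if its suffixes $\sigma^nu$ are pairwise distinct, or equivalently if $\mathrm{ray}(u)$ is infinite. This is defined by
$$\mathrm{ap}(u):=\neg\exists x\,\exists y\,(u\preceq x\wedge\sigma x=y\wedge y\preceq x).$$
Let $\mathrm{ge}(u,v,x,y)$ be the formula
$$u\preceq v\wedge u\preceq x\wedge x\preceq y\wedge\exists Y\,\big(Y=(\mathrm{ray}(u)\setminus\mathrm{ray}(v))\cup\mathrm{ray}(y)\wedge\mathrm{Cov}(Y,x)\big),$$
and let $\mathrm{eq}(u,v,x,y):=\mathrm{ge}(u,v,x,y)\wedge\neg\mathrm{ge}(u,v,x,\sigma y)$.

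**Lemma 3.** *Let $u,v,x,y$ be elements of a frame, with $u$ aperiodic. Then $\mathrm{eq}(u,v,x,y)$ holds iff $u\preceq x$ and there is $n$ with $v=\sigma^nu$ and $y=\sigma^nx$.*

*Proof.* Both sides imply $u\preceq v$ and $u\preceq x\preceq y$, so assume this. Identify $\mathrm{ray}(u)$ with $\mathbb N$, so that $u=0$, $v=n$, $x=i$ and $y=j\ge i$. Then $Y=[0,n)\cup[j,\infty)$. It suffices to show that $\mathrm{Cov}(Y,x)$ holds iff $n\ge j-i$.

Suppose $[i,\infty)\subseteq Y[g]$. Elements only move forwards, so the $j-i$ elements of $[i,j)$ are the images of distinct elements of $Y$ below $j$. These lie in $[0,n)$, whence $n\ge j-i$.

Suppose $n\ge j-i$. Advance each element of $[0,j-i)$ by $i$, and leave the rest of $Y$ in place. The result contains both $[i,j)$ and $[j,\infty)$. ∎

The next lemma is classical; for the definability of multiplication from addition by set quantifiers, compare [13].

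**Lemma 4.** *Every $\Delta^3_0$-sentence can be converted in logarithmic space into an equivalent one in which the variables range over numbers, subsets of $\mathbb N$ and subsets of $\mathcal P(\mathbb N)$, and the atoms have the forms $x=y$, $x+y=z$, $x\in Y$ and $\mathfrak a(Y)$. The conversion takes $\Delta^2_0$-sentences to $\Delta^2_0$-sentences.*

*Proof.* See the Appendix. ∎

**Theorem 5.** *From a $\Delta^3_0$-sentence $\theta$ one can compute in logarithmic space an $\mathrm{MSO}(\mathrm{Cov})$-sentence $\xi_\theta$ such that:*

1. *if $\xi_\theta$ holds in some frame, then $\theta$ is true;*
2. *if $\theta$ is a true $\Delta^2_0$-sentence, then $\xi_\theta$ holds in a countable frame $D\subseteq\{0,1\}^\omega$;*
3. *if $\theta$ is true and $\mathrm{AP}$ is infinite, then $\xi_\theta$ holds in some frame.*

*Proof.* Put $\theta$ into the form of Lemma 4. By Lemma 3, for every aperiodic element $s$ of a frame, the map $n\mapsto\sigma^ns$ is a bijection from $\mathbb N$ to $\mathrm{ray}(s)$ under which $x+y=z$ corresponds to $\mathrm{eq}(s,x,y,z)$. Let $\theta^s$ be obtained from $\theta$ by making this replacement and relativising the quantifiers over numbers and sets of numbers to $\mathrm{ray}(s)$.

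If $\theta\in\Delta^2_0$, put $\xi_\theta:=\exists s\,(\mathrm{ap}(s)\wedge\theta^s)$. This sentence holds in a frame iff $\theta$ is true and the frame has an aperiodic element. The set $\mathrm{ray}(s_0)$, where $s_0=10\,100\,1000\cdots$, is a countable frame with such an element. This proves all three claims for $\theta\in\Delta^2_0$.

Now suppose that $\theta$ has third-order variables. For parameters $s$ and $Z$, consider the definable map from the frame to $\mathcal P(\mathrm{ray}(s))$ given by
$$\mathrm{code}(r):=\{x\in\mathrm{ray}(s)\mid\exists z\in Z\ \mathrm{eq}(z,r,s,x)\}.$$
Obtain $\theta^{s,Z}$ from $\theta^s$ by replacing each third-order variable $\mathfrak a$ by a variable $H_{\mathfrak a}$ over all subsets of the frame, and each atom $\mathfrak a(Y)$ by $\exists r\,(r\in H_{\mathfrak a}\wedge\mathrm{code}(r)=Y)$. Put
$$\xi_\theta:=\exists s\,\exists Z\,\Big(\mathrm{ap}(s)\wedge\big(\forall Y\subseteq\mathrm{ray}(s)\ \exists r\ \mathrm{code}(r)=Y\big)\wedge\theta^{s,Z}\Big).$$
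If the first two conjuncts hold, then code is surjective. The images of the subsets of the frame are then exactly the subsets of $\mathcal P(\mathrm{ray}(s))$, so $\theta^{s,Z}$ has the same truth value as $\theta$. This proves (1).

For (3) it remains to satisfy the first two conjuncts. For $A\subseteq\mathbb N$, let $e_A$ be the letter $\{p_{n+1}\mid n\in A\}$, which does not contain $p$. Take $s=s_0$ and
$$\begin{aligned}D&=\mathrm{ray}(s)\cup\{e_A^{\,k}s\mid A\subseteq\mathbb N,\ k\ge1\},\\ Z&=\{e_A^{\,k+1}s\mid A\subseteq\mathbb N,\ k\in A\}.\end{aligned}$$
Then $D$ is a frame of aperiodic traces. By Lemma 3, $\sigma^ns\in\mathrm{code}(e_As)$ iff $\sigma^nz=e_As$ for some $z=e_B^{\,k+1}s$ with $k\in B$. This equation implies $\sigma^{n+1}z=s=\sigma^{k+1}z$, so it holds exactly when $n=k$ and $B=A$. Hence $\mathrm{code}(e_As)=\{\sigma^ns\mid n\in A\}$, and code is surjective. ∎

## 6 Complexity of Model Checking and Satisfiability

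A Kripke structure $K$ consists of a finite set of states, a left-total transition relation, an initial state, and a labelling of the states by finite subsets of AP. The team $\mathrm{Traces}(K)$ consists of the label sequences of the infinite paths from the initial state.

**Definition 3.** The *model checking problem* asks, given $K$ and $\varphi$, whether $\mathrm{Traces}(K)\models\varphi$. The *(countable) satisfiability problem* asks, given $\varphi$, whether some non-empty (countable) team over AP satisfies $\varphi$.

**Theorem 6.** *For $\mathrm{TeamLTL}^a(\sim)$ with the semantics of Definition 1, the following hold under logspace reductions.*

1. *Model checking is equivalent to $\mathbf\Delta^2_0$. The lower bound holds for a fixed Kripke structure with two states.*
2. *Countable satisfiability is equivalent to $\mathbf\Delta^2_0$.*
3. *If $\mathrm{AP}$ is finite, then satisfiability is equivalent to $\mathbf\Delta^2_0$.*
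4. *If $\mathrm{AP}$ is countably infinite, then satisfiability is equivalent to $\mathbf\Delta^3_0$.*

*All the lower bounds hold for the fragment $\mathcal L_0$.*

*Proof.* *Upper bounds.* The team $\mathrm{Traces}(K)$ has a finite alphabet, so Theorem 2(2) applies to it. The statement that $S$ codes a trace of $K$ is a $\Delta^2_0$-formula: there is a function from $\mathbb N$ to the states that is a path from the initial state and whose labels agree with $S$. This formula can be written down from $K$ in logarithmic space. Substituting it for $\mathfrak a(S)$ in $\theta_\varphi$ gives a $\Delta^2_0$-sentence that is true iff $\mathrm{Traces}(K)\models\varphi$.

A formula $\varphi$ is countably satisfiable iff the sentence
$$\exists R\,\exists I\,\big(I\ne\emptyset\wedge\text{“all }R_i\text{ are traces over AP”}\wedge\mathrm{Tr}(\varphi)(R,I,0)\big)$$
is true. If AP is finite, then every team has a countable alphabet. Satisfiability then coincides with countable satisfiability, by the observation after Corollary 1. If AP is infinite, we existentially quantify a non-empty $\mathfrak a$ in the formula of Theorem 2(3).

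*Lower bounds.* Given a sentence $\theta$ of arithmetic, let $\varphi=\varphi_{\xi_\theta}\in\mathcal L_0$ be obtained from Theorems 5 and 4. If $\varphi$ has a model, then $\theta$ is true. If $\theta$ is a true $\Delta^2_0$-sentence, then $\varphi$ has a non-empty countable model contained in $\{0,1\}^\omega$. This proves hardness in (2) and (3). If $\theta$ is a true $\Delta^3_0$-sentence and AP is infinite, then $\varphi$ has a non-empty model. This proves hardness in (4).

Finally, let $K_0$ have two states, labelled $0$ and $1$, and all four transitions. Then $\mathrm{Traces}(K_0)[1]=\{0,1\}^\omega$. So $\mathrm{Traces}(K_0)\models\mathsf X\,\mathsf{some}(\varphi)$ iff $\varphi$ has a non-empty model contained in $\{0,1\}^\omega$. For $\theta\in\Delta^2_0$ this holds iff $\theta$ is true, which proves hardness in (1). ∎

The difference between (3) and (4) arises although the formulas mention only $p$. The other propositions matter because they affect which suffixes are equal. When AP is infinite, a single tail class has continuum many elements and can hold a code for every subset of $\mathbb N$.

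The improvement in (1) and (3) is strict. The set $\mathbf\Delta^2_0$ is definable in third-order arithmetic, so by Tarski's undefinability theorem $\mathbf\Delta^3_0$ is not even Turing reducible to it.

The results also survive a change in the clause for until. In [7] its left argument is evaluated only on the traces with $f(t)\neq0$. Suppose this change is made in Definition 1, with teams still being sets. The meaning of $\mathsf F$ is unaffected, and so are the lower bounds. The proofs of Theorems 1 and 2 go through with $f'$ and $g'$ defined only on the traces that move.

## 7 Conclusion and Future Work

We have determined the complexity of model checking, satisfiability and countable satisfiability for $\mathrm{TeamLTL}^a(\sim)$ under the semantics stated in [6, 9], and we have shown that this logic is incomparable with $\mathrm{TeamLTL}^s(\sim)$. Common suffixes account for both the upper and the lower bounds. Across tail classes a formula can only count types up to a threshold, while a single tail class can carry an interpretation of arithmetic. We leave the following questions open.

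- Is model checking decidable when $\mathsf F$ is the only temporal operator? Our reduction uses $\mathsf X$ to compare points, whereas in the synchronous case $\mathsf F$ alone gives the full complexity [10].
- Can the nesting depth of $\mathsf F$ in the lower bounds be reduced from three to two?
- Which properties of teams contained in a single tail class are definable? By Theorem 1, this is a natural first step towards a Kamp-type characterisation of the logic.

## Appendix

*Proof of Lemma 2.* For $P\subseteq\Theta$, let $I_P=a^{-1}(P)$ and $J_P=b^{-1}(P)$. The relation $\equiv_N$ is preserved under finite disjoint unions. It therefore suffices to define $b'$ on each $J_P$, with values in $P$, so that $a'|I_P\equiv_Nb'|J_P$.

If $|I_P|<N|\Theta|$, then $|J_P|=|I_P|$, and we copy $a'$ along a bijection.

Otherwise both sets have at least $N|\Theta|$ elements, and $a'$ takes some value $\gamma_0\in P$ at least $N$ times on $I_P$. For each $\gamma\in P$, assign the value $\gamma$ to exactly $\min(N,|\{i\in I_P\mid a'(i)=\gamma\}|)$ elements of $J_P$. This uses at most $N|\Theta|$ elements. Assign $\gamma_0$ to all the remaining ones. ∎

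*Proof of Theorem 2(3).* Represent the current team by a third-order variable $\mathfrak a$. The literal $p_k$ becomes $\forall S\,(\mathfrak a(S)\to S(0,k))$, and $\neg p_k$ is treated in the same way.

Represent a function from the team to $\mathbb N$ by a third-order relation $\mathfrak f$ that associates with each $S\in\mathfrak a$ exactly one set, which is a singleton $\{n\}$. The trace coded by $S'$ is the $n$-th suffix of the trace coded by $S$ iff
$$\forall j\,\forall k\,(S'(j,k)\leftrightarrow S(j+n,k)).$$
Hence the conditions "$\mathfrak a=\mathfrak b\cup\mathfrak c$", "$\mathfrak f$ is a function on $\mathfrak a$", "$\mathfrak f'<\mathfrak f$", "$\mathfrak b=\mathfrak a[\mathfrak f]$" and "$\mathfrak b=\mathfrak a[1]$" are expressed by fixed formulas. With these and third-order quantifiers, each remaining clause of Definition 1 is transcribed literally. Every subformula is translated once, so logarithmic space suffices. ∎

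*Proof of Lemma 4.* Iterating a definable pairing bijection $\langle\cdot,\cdot\rangle$ identifies the $n$-ary relations on $\mathbb N$ with the subsets of $\mathbb N$. A tuple $(Y_1,\dots,Y_k)$ of sets is coded injectively by $\{\langle i,y\rangle\mid 1\le i\le k,\ y\in Y_i\}$. Replace $\mathfrak a(Y_1,\dots,Y_k)$ by the statement that this code belongs to a set $\mathfrak a'\subseteq\mathcal P(\mathbb N)$. Every value of $\mathfrak a'$ determines a value of $\mathfrak a$, and every value of $\mathfrak a$ arises in this way. So the quantifiers keep their meaning.

Next, unnest all terms, using one new variable for each subterm. The constants $0,1$ and the order are definable from addition. It remains to eliminate multiplication, which takes three steps.

- The number $a$ divides $b$ iff $b$ belongs to every set that contains $0$ and is closed under adding $a$.
- The number $a^2+a$ is the unique number whose multiples are the common multiples of $a$ and $a+1$. So squaring is definable.
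- We have $c=ab$ iff $(a+b)^2=a^2+b^2+c+c$.

Each of these finitely many passes replaces atoms by formulas of polynomial length and can be performed in logarithmic space. None of them introduces a third-order variable into a $\Delta^2_0$-sentence. ∎
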